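# Robust Multidimensional Pricing beyond Boxes: Separation on Convex Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers several goods to one additive buyer and minimizes her worst-case regret over a compact convex set of value profiles. Separate randomized posted prices are known to be optimal when this set is a box spanned by the origin. We prove that they remain optimal, for arbitrary costs, whenever the set is closed under componentwise minima and maxima. We also reduce the optimal regret to a maximization with one variable per good. Among classes of compact convex sets closed under translations and intersections with boxes, these lattices form the largest one on which separate selling is always optimal. We then drop the lattice property and assume instead that raising values to their costs keeps a profile in the set, which is automatic for zero costs. The optimal regret then solves a variational problem over paths, and a menu of $n$ lotteries attains it up to a factor $1+e/n$ for any number of goods. With neither assumption, the optimal regret is NP-hard to approximate.

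## 1. Introduction

We ask how several goods should be priced when the seller ("she") knows only a set that contains the value profile of the buyer ("he"). She evaluates a mechanism by its worst-case regret, that is, by the largest shortfall of her profit from the profit available under complete information.

Bergemann and Schlag (2008) solve this problem for one good. Koçyiğit, Rujeerapaiboon and Kuhn (2022) solve it for $J$ goods with values in $\prod_j[0,\bar v_j]$ and costs $c_j<\bar v_j$. Their main theorem states that separate randomized posted prices are optimal and incur the regret $\frac1e\sum_j(\bar v_j-c_j)$. A box, however, records nothing about how values relate to each other. It cannot express that a premium version is worth at least as much as a basic one, or that two similar goods differ in value by at most ten percent. Nor can it represent the budget sets and ellipsoids that are common in robust optimization.

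Later work has mostly changed other parts of the model. Koçyiğit et al. (2024) and Zhang (2022) admit several bidders but keep boxes spanned by the origin. Wang (2025) maximizes the competitive ratio. She shows that separable mechanisms are optimal on boxes with lower bounds, extends this to bounds on the bundles of a partition, and identifies a scale-invariant class of sets on which grand bundling is optimal. For maxmin revenue, Carroll (2017) proves separation when the marginals are known and every coupling is possible. Che and Zhong (2022) obtain bundling along a partition from information about the bundles of that partition, and Deb and Roesler (2021) obtain grand bundling from an exchangeable prior. We are not aware of a separation theorem for supports with overlapping constraints between goods, or of a solution for general convex supports.

Our proofs borrow two ideas. Comonotone worst-case distributions with equal-revenue marginals appear in several of the papers above. The use of linearly ordered types and options, with only adjacent deviations, is due to Brooks and Du (2024a,b), who study unknown information under a known prior. Lemmas 1 and 4 below are single-buyer versions of their two bounds. Section 5 transfers these bounds to regret on a convex support, proves a multiplicative error bound that is independent of $J$, and constructs limiting solutions.

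The main contributions are as follows. All uncertainty sets are compact and convex.

1. If the uncertainty set is a lattice, separate randomized posted prices are optimal among all mechanisms, for all costs. We give the optimal regret and nature's equilibrium strategy (Theorem 1). The same argument covers the competitive ratio and lower bounds on the marginals (Corollary 1).
2. Every set that is not a lattice can be intersected with a box and translated so that no separate mechanism is optimal (Theorem 2).
3. For every set that is closed under raising values to costs, we characterize the optimal regret and construct a $(1+e/n)$-optimal menu with $n$ options. If the profiles above cost form a set with nonempty interior, a one-parameter menu is exactly optimal (Theorem 3). For general convex sets, approximation is NP-hard (Proposition 3).

Section 2 sets up the model. Sections 3, 4 and 5 prove the three contributions in turn.

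**Notation.** Inequalities between vectors, the positive part $v^+$, the minimum $v\wedge w$ and the maximum $v\vee w$ are componentwise. We write $\mathbf 1$ for the vector of ones and $\Delta(\mathcal A)$ for the Borel distributions on $\mathcal A$. Random variables carry tildes, and $\tilde\tau$ is uniform on $(0,1]$.

## 2. Problem Formulation and Preliminaries

We subtract the cost vector $c$ from the values, and the expected cost of the allocation from the payment. This leaves the buyer's utility unchanged and turns payments into profits. The uncertainty set is thus a nonempty compact convex set $\mathcal V\subseteq\mathbb R^J$ of *net* values, which may be negative.

A *mechanism* consists of bounded Borel functions $q:\mathcal V\to[0,1]^J$ and $m:\mathcal V\to\mathbb R$ that are incentive compatible and individually rational:
$$q(v)^\top v-m(v)\ \ge\ \max\{0,\ q(w)^\top v-m(w)\}\qquad\forall v,w\in\mathcal V .$$
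The seller solves
$$z^\star=\inf_{(q,m)}\ \sup_{v\in\mathcal V}\ \mathbf 1^\top v^+-m(v).\tag{MDP}$$
Equivalently, nature chooses some $\mathbb P\in\Delta(\mathcal V)$ to maximize the expected regret.

**Definition 1 (Separate mechanism).** A mechanism is *separate* if it has the form $q_j=q_j(v_j)$ and $m=\sum_j m_j(v_j)$, where each $(q_j,m_j)$ is a single-item mechanism on the $j$th projection of $\mathcal V$.

Each component must be incentive compatible and individually rational on its own. Koçyiğit et al. (2022) do not build this into their definition of separability, although their optimal mechanism satisfies it. Without this requirement, a fixed price for the grand bundle could count as separate selling. The main example of a separate mechanism draws a net price $\tilde p_j\ge0$ for each good and sells the good if $v_j\ge\tilde p_j$.

We use two known facts about a single good.

**Proposition 1.** *(i) (Myerson 1981, Riley and Zeckhauser 1983) If $\mathcal V\subseteq\mathbb R_+$, no mechanism has an expected payment above $\sup_{p\ge0}p\,\mathbb P(\tilde v\ge p)$ under $\mathbb P$. (ii) (Bergemann and Schlag 2008) If $\mathcal V=[0,b]$, some randomized posted price has regret at most $b/e$.*

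Throughout, $\sigma(\tau)=\min\{1,1/(e\tau)\}$. The random value $\sigma(\tilde\tau)$ lies in $[1/e,1]$ and has a positive density on $(1/e,1)$. Its mean is $2/e$, and its best posted price earns $1/e$.

A *path* is a Borel map $\gamma:(0,1]\to\mathcal V$. Let $T(\gamma)$ be the sum over $j$ of the positive variations of $\tau\mapsto\tau\gamma_j(\tau)$ on $[0,1]$, where these functions are set to zero at $\tau=0$. Define
$$\Phi(\gamma)=\int_0^1\mathbf 1^\top\gamma(\tau)^+\,d\tau-T(\gamma).$$

**Lemma 1.** *For every mechanism, all $1\ge\tau_1>\dots>\tau_{n+1}=0$ and all $v^1,\dots,v^{n+1}\in\mathcal V$,*
$$\sum_{k=1}^n(\tau_k-\tau_{k+1})\,m(v^k)\le\sum_{k=1}^n\mathbf 1^\top(\tau_kv^k-\tau_{k+1}v^{k+1})^+.\tag{1}$$
*Moreover, $\mathbb E[m(\gamma(\tilde\tau))]\le T(\gamma)$ for every path $\gamma$. In particular, $z^\star\ge\Phi(\gamma)$.*

*Proof.* Put $q^k=q(v^k)$ and $U_k=(q^k)^\top v^k-m(v^k)$. We have $U_1\ge0$ and $U_{k+1}-U_k\ge(q^k)^\top(v^{k+1}-v^k)$. Summation by parts gives
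$$\sum_{k=1}^n(\tau_k-\tau_{k+1})U_k\ge\sum_{k=1}^n\tau_{k+1}(q^k)^\top(v^{k+1}-v^k).$$
The left side of (1) is therefore at most $\sum_k(q^k)^\top(\tau_kv^k-\tau_{k+1}v^{k+1})$, which proves (1).

Next, fix $\theta\in(0,1]$ and apply (1) with $\tau_k=(n-k+\theta)/n$ and $v^k=\gamma(\tau_k)$ for $k\le n$. This yields
$$\frac1n\sum_{k=1}^n m(\gamma(\tau_k))\le T(\gamma)+\frac{\|m\|_\infty}{n}.$$
Integrate over $\theta$ and let $n\to\infty$. ∎

## 3. Optimal Mechanism on a Convex Lattice

**Definition 2 (Lattice).** The set $\mathcal V$ is a *lattice* if $v\wedge w\in\mathcal V$ and $v\vee w\in\mathcal V$ for all $v,w\in\mathcal V$.

Any nonempty set cut out of a box by constraints $v_i\le\varphi_{ij}(v_j)$, with $\varphi_{ij}$ continuous, concave and nondecreasing, is a convex lattice. This covers rankings of the goods and bounds on differences or ratios of values, imposed on any collection of pairs. Subtracting costs preserves the property.

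In this section, $\mathcal V$ is a lattice. A nonempty compact lattice has a least and a greatest element, namely the minimizer and the maximizer of $\mathbf 1^\top v$. Let $\underline v$ be the least element of $\mathcal V$. For $w\ge\underline v$, define
$$g(w)=\text{the greatest element of }\{v\in\mathcal V:v\le w\}.$$
For $\rho\ge\underline v^+$, define the path $\gamma_\rho(\tau)=g(\rho/\tau)$ and the number
$$\Psi(\rho)=\int_0^1\mathbf 1^\top g(\rho/\tau)^+\,d\tau-\mathbf 1^\top\rho .$$

The next two lemmas show that $\rho$ links separate selling to general mechanisms. Under $\gamma_\rho$, no mechanism earns more than $\mathbf 1^\top\rho$. Yet $\gamma_\rho$ dominates every distribution under which the best posted prices earn $\rho_1,\dots,\rho_J$.

**Lemma 2.** *Each $g_j$ is nondecreasing, concave and upper semicontinuous. Moreover, $T(\gamma_\rho)\le\mathbf 1^\top\rho$ for all $\rho\ge\underline v^+$.*

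*Proof.* Monotonicity is clear. For $\theta\in[0,1]$, the point $\theta g(w)+(1-\theta)g(w')$ belongs to $\mathcal V$ and lies below $\theta w+(1-\theta)w'$. This proves concavity. If $w^n\to w$, every limit point of $g(w^n)$ belongs to $\mathcal V$ and lies below $w$, hence below $g(w)$. This proves upper semicontinuity.

The function $\tau\mapsto\tau g_j(\rho/\tau)$ is concave, being a perspective of $g_j$. It tends to zero as $\tau\downarrow0$ and never exceeds $\rho_j\ge0$. A concave function first rises and then falls, so its positive variation is at most $\rho_j$. ∎

**Lemma 3.** *Let $\mathbb P\in\Delta(\mathcal V)$ and $\rho_j=\sup_{p\ge0}p\,\mathbb P(\tilde v_j\ge p)$. Then $\rho\ge\underline v^+$, and every marginal of $\gamma_\rho(\tilde\tau)$ first-order stochastically dominates the corresponding marginal of $\mathbb P$.*

*Proof.* The price $p=\underline v_j^+$ shows that $\rho_j\ge\underline v_j^+$. Define
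$$w_j(\tau)=\max\{s:\mathbb P(\tilde v_j\ge s)\ge\tau\},$$
so that $w_j(\tilde\tau)$ has the law of $\tilde v_j$. Fix $\tau$ and write $w=w(\tau)$.

We first show that $w\in\mathcal V$. For all $i,j$ and $\varepsilon>0$,
$$\mathbb P(\tilde v_j\ge w_j+\varepsilon)<\tau\le\mathbb P(\tilde v_i\ge w_i).$$
By compactness, there is thus a point $v^{ij}\in\mathcal V$ with $v^{ij}_i\ge w_i$ and $v^{ij}_j\le w_j$. We combine these points as in Topkis (1976). The point $\bigwedge_jv^{ij}\in\mathcal V$ lies below $w$ and agrees with $w$ in coordinate $i$. Hence $w=\bigvee_i\bigwedge_jv^{ij}\in\mathcal V$.

Finally, $\tau w_j\le\rho_j$. This follows from the definition of $\rho_j$ if $w_j\ge0$, and is trivial otherwise. Thus $w(\tau)\le g(\rho/\tau)$ for every $\tau$. ∎

We can now prove the main result.

**Theorem 1.** *If $\mathcal V$ is a compact convex lattice, then separate randomized posted prices are optimal in (MDP), and*
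$$z^\star=\max_{\rho\ge\underline v^+}\ \int_0^1\mathbf 1^\top g(\rho/\tau)^+\,d\tau-\mathbf 1^\top\rho .\tag{2}$$
*For every maximizer $\rho$, these prices and the comonotone law of $g(\rho/\tilde\tau)$ form a Nash equilibrium between the seller and nature.*

*Proof.* *Step 1 (lower bound).* By Lemma 2 and Fatou's lemma, $\Psi$ is upper semicontinuous. As the integral in (2) is bounded, $\Psi$ attains its maximum. By Lemmas 1 and 2, every mechanism has expected regret at least $\Psi(\rho)$ under the law of $\gamma_\rho(\tilde\tau)$. Hence $z^\star\ge\max\Psi$.

*Step 2 (upper bound).* We use the minimax theorem of Kneser (1952) and Fan (1953). It states that $\min_{A}\sup_{B}f=\sup_{B}\min_{A}f$ if $A$ is compact and convex, $B$ is convex, and $f$ is affine in each argument and lower semicontinuous in the first.

Let $K>0$ exceed all coordinates of all points of $\mathcal V$. Price distributions $F=(F_1,\dots,F_J)$ in the weakly compact set $\Delta([0,K])^J$ incur the expected regret
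$$f(F,\mathbb P)=\mathbb E_{\mathbb P}[\mathbf 1^\top\tilde v^+]-\sum_j\int p\,\mathbb P(\tilde v_j\ge p)\,dF_j(p).$$
The integrands are bounded and upper semicontinuous in $p$, so $f$ is lower semicontinuous in $F$. With $\rho$ as in Lemma 3,
$$\min_Ff(F,\mathbb P)=\mathbb E_{\mathbb P}[\mathbf 1^\top\tilde v^+]-\mathbf 1^\top\rho\le\Psi(\rho).$$
The minimax theorem therefore provides an $F$ whose worst-case regret is at most $\max\Psi$. Together with Step 1, this proves (2) and both equilibrium inequalities. ∎

**Remark 1.** For a box $\prod_j[\ell_j,u_j]$ with $u_j>0$, we have $g_j(w)=\min\{w_j,u_j\}$. Formula (2) becomes
$$z^\star=\sum_j\rho_j\log(u_j/\rho_j),\qquad\rho_j=\max\{\ell_j,u_j/e\}.\tag{3}$$
The case $\ell_j=-c_j$, $u_j=\bar v_j-c_j$ is the main theorem of Koçyiğit et al. (2022).

Under a differentiability condition, the optimal price distributions can be read off from $H=\mathbf 1^\top g$.

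**Proposition 2.** *Let $\mathcal V\subseteq\mathbb R^J_+$ be a compact convex lattice. Suppose that $\rho>0$ solves (2) and that $H$ is differentiable at $s\rho$ for almost all $s>1$. Then it is optimal to offer good $j$ at the price $\tilde s_j\rho_j$, where $\tilde s_j$ has density $\partial_jH(s\rho)/s$ on $(1,\infty)$ and its remaining mass at $1$.*

*Proof.* We have $\Psi(\rho)=\int_1^\infty H(s\rho)s^{-2}ds-\mathbf 1^\top\rho$. As $H$ is concave and bounded, monotone convergence permits one-sided differentiation under the integral. Optimality of $\rho$ then gives
$$\pi_j:=\int_1^\infty\partial_jH(s\rho)\,\frac{ds}{s}\le1,$$
with equality unless $\rho_j=\underline v_j$. So the price distributions are well defined, and every buyer accepts the price $\rho_j$ whenever it carries an atom.

The function $H$ is supermodular, because $g(w)\wedge g(w')\le g(w\wedge w')$ and $g(w)\vee g(w')\le g(w\vee w')$. Fix $v\in\mathcal V$. Applying supermodularity to $v\wedge(s+\varepsilon)\rho$ and $s\rho$, and letting $\varepsilon\downarrow0$, gives
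$$\frac{d}{ds}H(v\wedge s\rho)\le\sum_{j:\,s\rho_j<v_j}\rho_j\,\partial_jH(s\rho)\qquad\text{for almost all }s>1.$$
The function $s\mapsto H(v\wedge s\rho)$ is concave, is continuous at $1$ by Lemma 2, and eventually equals $\mathbf 1^\top v$. Integrating the last inequality shows that the prices above $\rho$ collect at least $\mathbf 1^\top v-H(v\wedge\rho)$. The atoms collect $\sum_j\rho_j(1-\pi_j)$.

Integration by parts gives $\sum_j\rho_j\pi_j=\int_1^\infty H(s\rho)s^{-2}ds-H(\rho)$. The regret at $v$ is therefore at most $\Psi(\rho)+H(v\wedge\rho)-H(\rho)\le z^\star$. ∎

The proof of Theorem 1 also covers other criteria.

**Corollary 1.** *Let $\mathcal V$ be a compact convex lattice and let $\lambda\ge0$. Let $\mathcal P\subseteq\Delta(\mathcal V)$ be nonempty and convex. Suppose that, with every member, $\mathcal P$ contains all distributions on $\mathcal V$ whose marginals first-order dominate those of that member. Then separate randomized posted prices minimize*
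$$\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\lambda\mathbf 1^\top\tilde v^+-m(\tilde v)]$$
*over all mechanisms.*

*Proof.* Repeat the proof of Theorem 1 with the benchmark multiplied by $\lambda$. Use only those $\rho$ for which the law of $\gamma_\rho(\tilde\tau)$ belongs to $\mathcal P$, and take a supremum over them. By Lemma 3, every $\rho$ arising in Step 2 is of this kind. ∎

For example, $\mathcal P$ may impose lower bounds on the means. The case $\lambda=0$ is maxmin profit. A mechanism guarantees a fraction $\lambda$ of the surplus exactly when the displayed quantity is nonpositive, and the optimal value of that quantity is continuous in $\lambda$. Hence separate prices also attain the best competitive ratio. This extends the separation result of Wang (2025) from boxes to convex lattices.

## 4. Necessity of the Lattice Structure

The class of compact convex lattices is closed under translations and under nonempty intersections with boxes. We now show that Theorem 1 holds on no larger class of compact convex sets with these closure properties.

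**Theorem 2.** *If the compact convex set $\mathcal V$ is not a lattice, then there are a box $\mathcal B$ and a vector $t$ such that $(\mathcal V\cap\mathcal B)+t$ is a nonempty subset of $\mathbb R^J_+$ on which no separate mechanism is optimal.*

*Proof.* If possible, choose $u,w\in\mathcal V$ with $u\wedge w\notin\mathcal V$. Otherwise, choose them with $u\vee w\notin\mathcal V$. Intersect $\mathcal V$ with the box $[u\wedge w,u\vee w]$, and translate so that $u\wedge w=0$. The resulting set $\mathcal W\subseteq[0,u+w]$ contains $u$ and $w$, which now have disjoint supports. Let $a$ and $b$ be the minimum and maximum of $\mathbf 1^\top v$ on $\mathcal W$, and let $v^\star$ attain $b$.

*Step 1 ($\mathcal V$ is not closed under $\wedge$).* Here $0\notin\mathcal W$, so $a>0$. Consider the set $\mathcal W+M\mathbf 1$ for $M\ge b$. Selling the grand bundle at the price $JM+a$ has regret $b-a$.

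Put $\theta=2b/(M+b)$. Let nature choose $u+M\mathbf 1$ and $w+M\mathbf 1$ with probability $\theta/2$ each, and $v^\star+M\mathbf 1$ otherwise. Each value lies in $[M,M+b]$ and equals $M$ with probability at least $\theta/2$. Since $(M+b)(1-\theta/2)=M$, Proposition 1(i) bounds the expected payment for each good by $M$. Every separate mechanism thus has regret at least $(1-\theta)b$, which exceeds $b-a$ for large $M$.

*Step 2 ($\mathcal V$ is closed under $\wedge$ but not under $\vee$).* Here $0\in\mathcal W$ and $u+w\notin\mathcal W$. Partition the goods into two blocks $S\supseteq\operatorname{supp}u$ and $S'\supseteq\operatorname{supp}w$. For $v\in\mathcal W$, the restrictions $v_S=v\wedge u$ and $v_{S'}=v\wedge w$ belong to $\mathcal W$, and they sum to $v$. By convexity,
$$\alpha v_S+\beta v_{S'}\in\mathcal W\qquad\forall v\in\mathcal W,\ \alpha,\beta\in[0,1].\tag{4}$$

A random price for the grand bundle has regret at most $b/e$ on $\mathcal W$, by Proposition 1(ii). Suppose that a separate mechanism also has regret at most $b/e$. Its regret splits as $f_S(v_S)+f_{S'}(v_{S'})$, where $f_S(v_S)=\sum_{j\in S}(v_j-m_j(v_j))$. Proposition 1(i) gives, for every $v\in\mathcal W$,
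$$\mathbb E\big[f_S(\sigma(\tilde\tau)v_S)\big]\ge\tfrac1e\mathbf 1^\top v_S,\qquad\mathbb E\big[f_{S'}(\sigma(\tilde\tau)v_{S'})\big]\ge\tfrac1e\mathbf 1^\top v_{S'}.\tag{5}$$

Since $v^\star\ne u+w$, we may assume by symmetry that $\mathbf 1^\top v^\star_S<\mathbf 1^\top u$. The first inequality in (5), together with (4), implies that
$$f_{S'}(\beta v^\star_{S'})\le\tfrac1e\mathbf 1^\top v^\star_{S'}\qquad\forall\beta\in[0,1].$$
By the second inequality in (5), equality holds for almost every $\beta\in(1/e,1)$. Fix such a $\beta<1/2$.

Now let $v'=(v^\star+u)/2\in\mathcal W$, so that $v'_{S'}=v^\star_{S'}/2$. By (5), some $\alpha\in[0,1]$ satisfies
$$f_S(\alpha v'_S)\ge\tfrac1e\mathbf 1^\top v'_S>\tfrac1e\mathbf 1^\top v^\star_S.$$
The profile $\alpha v'_S+2\beta v'_{S'}$ belongs to $\mathcal W$ by (4), and its regret exceeds $b/e$. This is a contradiction. ∎

## 5. Optimal Mechanism on a Convex Set

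We now replace the lattice property by the following condition.

**Assumption A.** $v^+\in\mathcal V$ for all $v\in\mathcal V$.

In gross terms, raising all values that are below cost to their costs keeps a profile in the set. This holds whenever values are known to cover costs, and in particular for zero costs. It also holds for the boxes of Koçyiğit et al. (2022).

Let $\mathcal V_+=\mathcal V\cap\mathbb R^J_+$. A mechanism on $\mathcal V_+$ extends to $\mathcal V$ if the buyer may return any good for a refund of its cost, a device used by Ma and Simchi-Levi (2021). Formally, type $v$ pays $m(v^+)$ and receives $q(v^+)$ with the coordinates where $v_j<0$ set to zero. His utility equals that of type $v^+$, and a report $w$ gives him at most $q(w^+)^\top v^+-m(w^+)$. The extension is therefore a mechanism, and its regret at $v$ equals the regret at $v^+$. Under Assumption A, the sets $\mathcal V$ and $\mathcal V_+$ thus have the same optimal regret, and we work on $\mathcal V_+$.

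Let $h(y)=\max_{v\in\mathcal V_+}y^\top v$, and let $a$ and $b$ be the minimum and maximum of $\mathbf 1^\top v$ on $\mathcal V_+$. For lotteries $x_1,\dots,x_n\in[0,1]^J$, define
$$y_k=\mathbf 1-(n-k)(x_{k+1}-x_k)\quad(k<n),\qquad y_n=\mathbf 1 .$$
Consider the convex program
$$z_n=\min_{x_1,\dots,x_n\in[0,1]^J}\ h(-x_1)+\frac1n\sum_{k=1}^nh(y_k).\tag{6}$$
Fix a minimizer, and offer the lottery $x_k$ at the price
$$p_k=-z_n+\frac1{n-k+1}\sum_{l=k}^nh(y_l).\tag{7}$$

**Lemma 4.** *The menu $\{(x_k,p_k)\}_{k\le n}$ is individually rational on $\mathcal V_+$. Its regret is at most $z_n$, whichever of his best options the buyer selects.*

*Proof.* Fix $v\in\mathcal V_+$ and put $U_k=x_k^\top v-p_k$. Since $p_1=-h(-x_1)$, we have $U_1\ge0$. For $k<n$, formula (7) gives
$$(n-k)(p_{k+1}-p_k)=p_k+z_n-h(y_k).\tag{8}$$
Combining (8) with $h(y_k)\ge y_k^\top v$ yields
$$(n-k)(U_{k+1}-U_k)\ge\mathbf 1^\top v-p_k-z_n.\tag{9}$$
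If option $k<n$ is best, the left side is nonpositive, so the regret is at most $z_n$. If option $n$ is best, the regret is at most $b-p_n=z_n$. ∎

**Lemma 5.** *Under Assumption A, $z^\star\ge(b-a)/e$ and $z_n\le z^\star+(b-a)/n$.*

*Proof.* Let $u,w\in\mathcal V_+$ attain $a$ and $b$, respectively, and put $\gamma(\tau)=u+\sigma(\tau)(w-u)$. Then $\tau\gamma(\tau)$ equals $\tau w$ for $\tau\le1/e$, and $\tau u+(w-u)/e$ thereafter. It is nondecreasing, so $T(\gamma)=a+(b-a)/e$. The expected surplus is $a+2(b-a)/e$, and Lemma 1 gives the first claim.

For the second claim, put $\tau_k=(n-k+1)/n$. Write each of the $n+1$ support functions in (6) as a maximum. The objective becomes
$$\max_{v^1,\dots,v^{n+1}\in\mathcal V_+}\ \frac1n\sum_{k=2}^{n+1}\mathbf 1^\top v^k-\sum_{k=1}^nx_k^\top(\tau_kv^k-\tau_{k+1}v^{k+1}).$$
This expression is affine in $x$ and in $v$, both of which range over compact convex sets. We may thus exchange minimum and maximum. Hence there are $v^1,\dots,v^{n+1}\in\mathcal V_+$ with
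$$z_n=L_n+\frac{\mathbf 1^\top(v^{n+1}-v^1)}n,\tag{10}$$
where
$$L_n=\frac1n\sum_{k=1}^n\mathbf 1^\top v^k-T_n,\qquad T_n=\sum_{k=1}^n\mathbf 1^\top(\tau_kv^k-\tau_{k+1}v^{k+1})^+ .$$
By (1), every mechanism has expected regret at least $L_n$ under the uniform distribution on $v^1,\dots,v^n$. So $L_n\le z^\star$, and the claim follows. ∎

**Theorem 3.** *Let $\mathcal V$ be compact and convex, and let Assumption A hold.*

*(i) For every $n$, we have $z^\star\le z_n\le(1+e/n)z^\star$. The $n$-option menu given by (6) and (7), with refunds at cost, has regret at most $z_n$.*

*(ii) We have $z^\star=\max_\gamma\Phi(\gamma)$, where the maximum is over paths in $\mathcal V_+$ and is attained.*

*(iii) If $\mathcal V_+$ has nonempty interior, an optimal mechanism on $\mathcal V_+$ offers the closure of a one-parameter menu $\{(x(\tau),p(\tau)):0<\tau\le1\}$. The functions $x$ and $p$ have bounded variation on every interval $[\varepsilon,1]$.*

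*Proof.* Part (i) follows from Lemmas 4 and 5. In particular, $z_n\to z^\star$, and (10) gives $L_n\to z^\star$. As before, let $\tau_k=(n-k+1)/n$.

*Step 1 (part (ii)).* Take the profiles from (10). On $(\tau_{k+1},\tau_k]$, set $\gamma_n(\tau)=v^k$ and $\zeta_n(\tau)=\tau_kv^k$. Set also $\zeta_n(0)=0$. The positive variations of the components of $\zeta_n$ sum to $T_n\le b-L_n$, and $\zeta_n$ is uniformly bounded. By Helly's selection theorem, a subsequence of $\zeta_n$ converges pointwise to some $\zeta$.

Since $\|\zeta_n(\tau)-\tau\gamma_n(\tau)\|\le b/n$, the paths $\gamma_n$ converge along this subsequence to $\gamma(\tau)=\zeta(\tau)/\tau\in\mathcal V_+$. Positive variation is lower semicontinuous under pointwise convergence, and $\int\mathbf 1^\top\gamma_n\to\int\mathbf 1^\top\gamma$. Thus $\Phi(\gamma)\ge\lim L_n=z^\star$. Lemma 1 gives the reverse inequality for every path.

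*Step 2 (uniform bounds on the menus).* Replacing $x_l$ by $x_k$ for all $l>k$ changes only the terms $h(y_l)$ with $l\ge k$, and turns each of them into $b$. Optimality in (6) therefore implies $p_k+z_n\le b$. Also,
$$\sum_{l\ge k}y_l=(n-k+1)\mathbf 1-\sum_{l>k}(x_l-x_k)\ge0 .$$
As $\mathcal V_+\subseteq\mathbb R^J_+$, this implies $p_k+z_n\ge0$.

Let $\mathcal V_+$ contain the Euclidean ball with center $\mu$ and radius $\delta>0$. Then $h(y)\ge\mu^\top y+\delta\|y\|$, and so
$$\delta\sum_k\|y_k\|\le\sum_kh(y_k)\le nb.$$
Using (8) and $|h(y)|\le b\|y\|$, we obtain a constant $C$, independent of $n$, with
$$\sum_{k<n}\tau_{k+1}\big(\|x_{k+1}-x_k\|+|p_{k+1}-p_k|\big)\le C .$$
The step functions equal to $(x_k,p_k)$ on $(\tau_{k+1},\tau_k]$ are thus uniformly bounded and have variation at most $C/\varepsilon$ on $[\varepsilon,1]$. Helly's theorem and a diagonal argument give a subsequence with a pointwise limit $(x,p)$ on $(0,1]$. The limit satisfies the same bounds.

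*Step 3 (part (iii)).* Fix $v\in\mathcal V_+$. Put $U(\tau)=x(\tau)^\top v-p(\tau)$ and $E(\tau)=\mathbf 1^\top v-p(\tau)-z^\star$. Both functions are bounded, and $U(1)\ge0$. Divide (9) by $n-k$, sum over $k$, and pass to the limit by dominated convergence. This gives
$$U(\tau')-U(\tau)\ge\int_{\tau'}^\tau E(s)\,\frac{ds}{s}\qquad\text{for }0<\tau'<\tau\le1.\tag{11}$$

Given $\varepsilon>0$, choose $\tau$ with $U(\tau)\ge\sup U-\varepsilon$. The set $\{s\le\tau:E(s)\le\varepsilon\}$ is nonempty, since otherwise (11) would make $U$ unbounded. The function $E$ is positive between the supremum of this set and $\tau$. Hence (11) shows that an element $s$ of the set close enough to its supremum satisfies $U(s)\ge\sup U-2\varepsilon$.

Let $\varepsilon\downarrow0$. The closure of the menu is compact, so it contains a utility-maximizing option with price at least $\mathbf 1^\top v-z^\star$. Assign each type his most expensive utility-maximizing option, and break any remaining ties lexicographically. This defines a Borel mechanism with regret at most $z^\star$. ∎

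**Remark 2.** If $\mathcal V$ is a polytope given by inequalities or as a linear image of a cube, (6) is a linear program of size polynomial in $n$ and the input. Under Assumption A, taking $n=\lceil e/\varepsilon\rceil$ thus gives a fully polynomial approximation scheme. The number of options does not depend on $J$.

**Corollary 2.** *Under Assumption A, selling the grand bundle at the net price $a$, with refunds at cost, has regret at most $e\,z^\star$. The factor $e$ cannot be improved by randomizing the bundle price. Separate mechanisms guarantee no finite factor.*

*Proof.* The bundle has regret $b-a$, so the first claim follows from Lemma 5. On $\{M\}\times[0,1]$ with $M\ge1$, formula (3) gives $z^\star=1/e$. Applied to the bundle as a single good, (3) gives the regret $M\log(1+1/M)$, which tends to $1$ as $M\to\infty$.

On the segment from $(1,0)$ to $(0,1)$, we have $z^\star=0$. By Proposition 1(i), every separate mechanism has expected regret at least $1/2$ under the uniform distribution on this segment. ∎

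**Example 1.** Let $\mathcal V$ be the segment from $(1,0)$ to $(0,2)$. Every type values the lottery $(1,\frac12)$ at exactly $1$. Sell this lottery at the price $1$. Offer the remaining half of good 2, whose value lies in $[0,1]$, at the random price of Proposition 1(ii). The regret is at most $1/e$, which is optimal by Lemma 5. The best random bundle price has regret $\log2$ by (3). Every separate mechanism has regret at least $3/4$, as the uniform distribution shows.

Finally, the approximation scheme of Remark 2 does not extend to all convex sets unless $\mathrm P=\mathrm{NP}$.

**Proposition 3.** *Without Assumption A, it is NP-hard to approximate $z^\star$ within any factor below $17/16$, even if $\mathcal V$ is given as a linear image of a cube.*

*Proof.* Take a graph with vertex set $N$ and maximum cut size $\kappa$. Introduce one good for each ordered pair $(i,k)$ of adjacent vertices, and let
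$$\mathcal V=\{(\xi_i-\xi_k)_{(i,k)}:\xi\in[0,1]^N\}.$$
These are the net values of goods with unit costs and gross values in $[0,2]$. The surplus $\mathbf 1^\top v^+$ is the sum of $|\xi_i-\xi_k|$ over all edges. By convexity, its maximum is attained at a vertex of the cube and equals $\kappa$. Let $v^\star$ attain it.

The path $\gamma(\tau)=\sigma(\tau)v^\star$ has $\Phi(\gamma)=\kappa/e$. Conversely, a random bundle price has regret at most $\kappa/e$ on $\{v\ge0:\mathbf 1^\top v\le\kappa\}$, and refunds at cost extend this mechanism to $\mathcal V$. Hence $z^\star=\kappa/e$. Approximating $\kappa$ within any factor below $17/16$ is NP-hard (Håstad 2001). ∎
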